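# A Short Proof of Implicit Regularization for Optimal Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaškevičius, Kanade and Rebeschini proved that gradient descent on unpenalized least squares, with the parametrization $\mathbf w=\mathbf u\odot\mathbf u-\mathbf v\odot\mathbf v$, a small initialization and early stopping, estimates a $k$-sparse vector at the minimax rate under a restricted isometry assumption. We give a short, self-contained proof of their main theorem, which concerns a constant step size, including its coordinate-wise bounds. The core is one induction that bounds the running sum of the gradients. We keep the original step size range and order of iteration count. A restricted isometry constant of order $k+1$ no larger than $1/(100\sqrt k)$ suffices, so the logarithm of the signal's condition number disappears from the original assumption.

## 1 Introduction

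In sparse linear regression one observes $\mathbf y=\mathbf X\mathbf w^\star+\boldsymbol\xi$, where $\mathbf X$ is an $n\times d$ matrix, $\mathbf w^\star$ has $k$ nonzero entries and $\boldsymbol\xi$ is noise. The lasso exploits sparsity through a penalty. Vaškevičius, Kanade and Rebeschini [1] showed that, under the restricted isometry property (RIP), a change of parametrization and early stopping can replace the penalty. For $\sigma^2$-sub-Gaussian noise they obtain squared error $O(k\sigma^2\log d/n)$, which is the minimax rate for sub-linear sparsity.

Their proof first develops a theory of one-dimensional multiplicative recursions. It then extends that theory to two kinds of perturbation, reduces the error in successive stages, and passes from nonnegative to signed targets by a further argument. We show that the theorem can be proved without these components.

### 1.1 Our Contributions

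Our proof rests on two observations.

1. On the support, the iterates are bounded. The updates are multiplicative, so the sum of the gradient steps there is $O(\log\alpha^{-1})$, where $\alpha$ is the initialization size. Applying the RIP to this *sum* bounds the summed error on the support and keeps the other coordinates small.
2. Each update replaces a coordinate's error by a convex combination of that error and a small perturbation. A large error at time $t$ must therefore have been large for a long time, which the bound on the summed error forbids.

Together they show that the error decays like $\log\alpha^{-1}/(\eta t)$, for step size $\eta$, until it reaches the noise level. Positive and negative coordinates, large and small ones, and overshoot and undershoot are all handled at once. The sharper bound for strong signals then follows from a short contraction argument. The deterministic proof uses no outside result.

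### 1.2 Related Work

**Sparse Recovery.** Controlling a dual variable off the support through its values on the support is the idea behind the primal-dual witness method for the lasso [2]. Osher, Ruan, Xiong, Yao and Yin [3, Section 3.2] apply it to the time integral of the gradient in Bregman inverse scale space dynamics, where it also controls the time-averaged path. This is the closest precedent for our first observation. We carry it over to discrete multiplicative updates. The second observation then supplies both the last-iterate $\ell_\infty$ bound and the decay needed to control the discretization error.

**Implicit Regularization.** From [1] we borrow the decomposition of the gradient and the fact that $\mathbf u_t\odot\mathbf v_t$ does not increase. Zhao, Yang and He [4] independently analyzed a Hadamard parametrization. Li, Nguyen, Hegde and Wong [5] extended the method of [1] to deeper parametrizations. Both works impose design conditions that depend on the signal's condition number.

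It is well known that multiplicative dynamics exponentiate the accumulated gradient and are related to mirror descent [6, 7]. This viewpoint has given prediction bounds over $\ell_1$ balls [8] and recovery guarantees for the limit of gradient flow [9]. Recently it gave noisy recovery along the limiting saddle-to-saddle path, for Gaussian designs and sufficiently strong signals [10]. These results do not imply the theorem of [1], which concerns finite step sizes and allows arbitrarily weak coordinates. We know of no earlier proof of it that avoids the stage-wise analysis.

## 2 Model and Algorithm

Let $S$ be the support of $\mathbf w^\star$, with $|S|=k\ge1$. An unmarked norm $\|\cdot\|$ is the $\ell_\infty$ norm. We write $\mathbf x_S$ for $\mathbf x$ with its entries outside $S$ set to zero, and $\lesssim$ for inequality up to an absolute constant. Put

$$
W=\max_{i\in S}|w^\star_i|,\qquad m=\min_{i\in S}|w^\star_i|,\qquad \mathbf A=\frac{\mathbf X^\top\mathbf X}{n},\qquad \mathbf z=\frac{\mathbf X^\top\boldsymbol\xi}{n}.
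$$

**Reparametrization.** The algorithm is gradient descent with step size $\eta$ on $\|\mathbf X(\mathbf u\odot\mathbf u-\mathbf v\odot\mathbf v)-\mathbf y\|_2^2/n$, started from $\mathbf u_0=\mathbf v_0=\alpha\mathbf 1$. With $\gamma=4\eta$ and $\mathbf w_t=\mathbf u_t\odot\mathbf u_t-\mathbf v_t\odot\mathbf v_t$, it reads

$$
\mathbf u_{t+1}=\mathbf u_t\odot(\mathbf 1+\gamma\mathbf g_t),\qquad
\mathbf v_{t+1}=\mathbf v_t\odot(\mathbf 1-\gamma\mathbf g_t),\qquad
\mathbf g_t=\mathbf A(\mathbf w^\star-\mathbf w_t)+\mathbf z. \tag{1}
$$

**Definition 1 (RIP).** The matrix $\mathbf X/\sqrt n$ has the $(\delta,s)$-RIP if $|\mathbf x^\top(\mathbf A-\mathbf I)\mathbf x|\le\delta\|\mathbf x\|_2^2$ for every $s$-sparse $\mathbf x$.

We need two consequences of the $(\delta,k+1)$-RIP with $\delta\le1$. Writing $\rho=\delta\sqrt k$, they are

$$
\|(\mathbf A-\mathbf I)\mathbf x\|\le\rho\|\mathbf x\|\ \text{ for $\mathbf x$ supported on $S$},\qquad |A_{ij}|\le2\ \text{ for all } i,j. \tag{2}
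$$

For the first, the principal submatrix of $\mathbf A-\mathbf I$ on $S\cup\{j\}$ has spectral norm at most $\delta$, so $|((\mathbf A-\mathbf I)\mathbf x)_j|\le\delta\|\mathbf x\|_2\le\rho\|\mathbf x\|$. The second follows from $A_{ii}\le1+\delta$ and Cauchy–Schwarz.

## 3 Main Results

The main theorem is deterministic.

**Theorem 1.** *Fix $\varepsilon>0$, and put $\zeta=\varepsilon\vee\|\mathbf z\|$ and $L=0\vee\log\alpha^{-1}$. Suppose that $\mathbf X/\sqrt n$ has the $(\delta,k+1)$-RIP and that*

$$
\delta\le\frac1{100\sqrt k},\qquad 0<\eta\le\frac1{20W},\qquad 0<\alpha\le\frac{\varepsilon}{2d\vee W^2}. \tag{3}
$$

*Then there is an iteration $T\le 32L/(\eta(m\vee\zeta))$, given explicitly in the proof, at which*

$$
|w_{T,i}-w^\star_i|\le
\begin{cases}
800\,\zeta & \text{if } i\in S,\\
|z_i|+2\delta\sqrt k\,\|\mathbf z_S\|+3\varepsilon & \text{if } i\in S \text{ and } m\ge1000\,\zeta,\\
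\alpha & \text{if } i\notin S.
\end{cases}
$$

This contains [1, Theorem 1], whose absolute constants are left unspecified in its statement. The bounds on $S$ are the same up to constants. With $\kappa^{\rm eff}=W/(m\vee\zeta)$, the other parts compare as follows.

| | [1, Theorem 1] | Theorem 1 above |
|---|---|---|
| RIP constant | $\lesssim 1/(\sqrt k\,(1\vee\log\kappa^{\rm eff}))$ | $\le1/(100\sqrt k)$ |
| Step size | $\le 1/(20W)$ | $\le 1/(20W)$ |
| Initialization | $\le\frac{\varepsilon^2\wedge\varepsilon\wedge1}{(2d+1)^2\vee W^2}\wedge\frac{\sqrt m}{2}$ | $\le\frac{\varepsilon}{2d\vee W^2}$ |
| Iterations | $O(\kappa^{\rm eff}L/(\eta W))$ | $\le 32\kappa^{\rm eff}L/(\eta W)$ |
| Error off $S$ | $\lesssim\sqrt\alpha$ | $\le\alpha$ |

In the two corollaries, $\mathbf X$ is fixed, the entries of $\boldsymbol\xi$ are independent, centered and $\sigma^2$-sub-Gaussian, and $\eta\asymp1/W$.

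**Corollary 1 (Minimax Optimality).** *Let the hypotheses of Theorem 1 hold with $\varepsilon=4\sigma\sqrt{\log(2d)/n}$. There is a deterministic $T=O\big(\frac{W\sqrt n}{\sigma\sqrt{\log(2d)}}L\big)$ such that, with probability at least $1-1/(8d^3)$,*

$$
\|\mathbf w_T-\mathbf w^\star\|_2^2\lesssim \frac{k\sigma^2\log(2d)}n .
$$

**Corollary 2 (Dimension-Free Bounds).** *Let the hypotheses of Theorem 1 hold with $\varepsilon=4\sigma\sqrt{\log(2k)/n}$. With probability at least $1-1/(8k^3)$ the following holds. If $m\ge1000\|\mathbf z\|$, then the iteration $T=O(W\sqrt nL/\sigma)$ of Theorem 1 satisfies $\|\mathbf w_T-\mathbf w^\star\|_2^2\lesssim k\sigma^2\log(2k)/n$.*

These are Theorems 1 and 2 in the poster version of [1]. The initialization there satisfies $\alpha\le\sigma/(n((2d+1)\vee W)^2)$. This implies the condition in (3), since $\sigma/n\le\varepsilon$ in both corollaries.

**Remark (Choosing the Step Size).** As in [1, Theorem 2], a suitable $\eta$ can be computed from $\mathbf g_0=\mathbf X^\top\mathbf y/n$ when $W\ge5\|\mathbf z\|$. Indeed, (2) gives $\|\mathbf g_0-\mathbf w^\star\|\le0.21W$, so $\eta=1/(26\|\mathbf g_0\|)$ lies between $1/(32W)$ and $1/(20W)$.

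## 4 Proofs

If $W<400\zeta$, Theorem 1 holds with $T=0$, because $\mathbf w_0=\mathbf 0$. In Sections 4.1 and 4.2 we therefore assume $W\ge400\zeta$. Then (3) gives

$$
\gamma W\le\frac15,\qquad \alpha\le\frac{W\wedge W^{-1}}{400}\le\frac1{400},\qquad L=\log\alpha^{-1}\ge1. \tag{4}
$$

**Error Decomposition.** Let $\mathbf r_t=(\mathbf w^\star-\mathbf w_t)_S$ and $\mathbf e_t=(\mathbf w_t)_{S^c}$ be the errors on and off the support. Then

$$
\mathbf g_t=\mathbf r_t+\mathbf p_t,\qquad\text{where}\quad \mathbf p_t=(\mathbf A-\mathbf I)\mathbf r_t+\mathbf b_t,\quad \mathbf b_t=\mathbf z-\mathbf A\mathbf e_t. \tag{5}
$$

### 4.1 The Error Along the Path

**Proposition 1.** *Let $R_t=W\wedge\dfrac{50L}{\gamma(t+1)}$. For every $t\ge0$ with $R_t\ge400\zeta$,*

$$
\|\mathbf r_t\|\le R_t\qquad\text{and}\qquad\|\mathbf e_t\|\le\alpha. \tag{6}
$$

*Proof.* At $t=0$ we have $\|\mathbf r_0\|=W=R_0$ and $\mathbf e_0=\mathbf 0$. Let $t\ge1$ satisfy $R_t\ge400\zeta$. Since $R_\tau$ is nonincreasing, we may assume by induction that (6) holds at every $\tau<t$. For these $\tau$, (2) and (3) give $\|\mathbf A\mathbf e_\tau\|\le2d\alpha\le\varepsilon$. Hence

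$$
|b_{\tau,i}|\le|z_i|+\varepsilon\le2\zeta,\qquad
\|\mathbf p_\tau\|\le\frac{R_\tau}{100}+2\zeta\le\frac{R_\tau}{50},\qquad
\|\gamma\mathbf g_\tau\|\le1.02\,\gamma R_\tau\le\frac14. \tag{7}
$$

**Step 1: each update is a convex combination.** By (1) and (7), for $s\le t$ the entries of $\mathbf u_s$ and $\mathbf v_s$ are positive and $u_{s,i}v_{s,i}\le\alpha^2$. So for $i\in S$ and any $s\le t$ with $|r_{s,i}|\le W$,

$$
u_{s,i}^2+v_{s,i}^2=|w_{s,i}|+2(u_{s,i}\wedge v_{s,i})^2\le2W+2\alpha^2\le2.1W. \tag{8}
$$

Fix $i\in S$ and $\tau<t$, and put $h=\gamma g_{\tau,i}$. Squaring the updates (1) gives

$$
w_{\tau+1,i}-w_{\tau,i}=\lambda_{\tau,i}\,g_{\tau,i},\qquad
\lambda_{\tau,i}=\gamma\big[(2+h)u_{\tau,i}^2+(2-h)v_{\tau,i}^2\big].
$$

By (4), (7) and (8), $\lambda_{\tau,i}\le\frac15\cdot\frac94\cdot2.1<1$. Thus

$$
r_{\tau+1,i}=(1-\lambda_{\tau,i})\,r_{\tau,i}+\lambda_{\tau,i}\,(-p_{\tau,i}),\qquad \gamma|w_{\tau,i}|\le\lambda_{\tau,i}\le1. \tag{9}
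$$

In particular $\|\mathbf r_t\|\le W$. So (8) holds for all $s\le t$, and by (4) it gives $u_{s,i}\vee v_{s,i}\le\alpha^{-1}$ for $i\in S$.

**Step 2: the summed error is bounded.** For $s\le t$ define

$$
\mathbf G_s=\gamma\sum_{\tau<s}\mathbf g_\tau,\qquad \mathbf Y_s=\gamma\sum_{\tau<s}\mathbf r_\tau .
$$

The inequality $x\le\log(1+x)+x^2$ holds for $|x|\le1/4$. Apply it to $x=\pm\gamma g_{\tau,i}$ and sum over $\tau<s$. For $i\in S$, (1) and (7) give

$$
\begin{aligned}
|G_{s,i}|&\le\log\frac{u_{s,i}\vee v_{s,i}}{\alpha}+\sum_{\tau<s}(1.02\,\gamma R_\tau)^2\\
&\le2L+1.02^2\int_0^\infty\Big(\frac15\wedge\frac{50L}{x}\Big)^2dx\ \le\ 23L,
\end{aligned}
$$

since the integral equals $20L$.

Summing (5) gives $\mathbf G_s-\mathbf Y_s=(\mathbf A-\mathbf I)\mathbf Y_s+\gamma\sum_{\tau<s}\mathbf b_\tau$. The last term has norm at most $2\gamma t\zeta\le\gamma tR_t/200\le L/4$. As $\mathbf Y_s$ is supported on $S$, (2) yields

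$$
\|\mathbf G_s-\mathbf Y_s\|\le\frac{\|\mathbf Y_s\|}{100}+\frac L4. \tag{10}
$$

Restricting (10) to $S$ shows that $0.99\|\mathbf Y_s\|\le23L+L/4$. Therefore

$$
\|\mathbf Y_s\|\le24L\qquad\text{for all } s\le t. \tag{11}
$$

**Step 3: coordinates off the support.** For $j\notin S$ we have $Y_{t,j}=0$, so (10) and (11) give $|G_{t,j}|\le L/2$. By (1) and $1+x\le e^x$, both $u_{t,j}$ and $v_{t,j}$ are at most $\alpha e^{L/2}=\sqrt\alpha$. Hence $|w_{t,j}|\le\alpha$.

**Step 4: coordinates on the support.** Fix $i\in S$ and let $a=|r_{t,i}|$. We may assume $r_{t,i}=a$; otherwise reverse the signs of $\mathbf r,\mathbf p,\mathbf Y$ in this step. Let $s\in\{0,\dots,t\}$ be the smallest index such that $r_{\tau,i}\ge a$ for all $s\le\tau\le t$. By (11),

$$
\gamma(t-s)\,a\le Y_{t,i}-Y_{s,i}\le48L .
$$

If $s\ge1$, then $r_{s-1,i}<a\le r_{s,i}$, so (9) forces $a\le-p_{s-1,i}\le R_{s-1}/50$. This gives $\gamma sa\le L$, which also holds if $s=0$. Finally, $\gamma a\le\gamma W\le L$ by Step 1. Adding the three bounds gives $\gamma(t+1)a\le50L$. Together with $a\le W$, this is $a\le R_t$. ∎

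### 4.2 Proof of Theorem 1

**General signals.** Take

$$
T=\Big\lfloor\frac{L}{8\gamma\zeta}\Big\rfloor-1. \tag{12}
$$

By (4) and $W\ge400\zeta$, we have $L/(8\gamma\zeta)\ge250$. It follows that $400\zeta\le R_T\le800\zeta$. Proposition 1 gives $\|\mathbf r_T\|\le800\zeta$ and $\|\mathbf e_T\|\le\alpha$, whatever the value of $m$. If $m<1000\zeta$, then also $T\le L/(32\eta\zeta)\le32L/(\eta(m\vee\zeta))$, and the theorem holds.

**Strong signals.** If $m\ge1000\zeta$, take instead

$$
T=\Big\lceil\frac{108L}{\gamma m}\Big\rceil,\qquad t_0=\Big\lfloor\frac{100L}{\gamma m}\Big\rfloor .
$$

Since $L/(\gamma m)\ge5$, we have $T+1\le110L/(\gamma m)$. This gives the claimed bound on $T$, and also $R_T\ge5m/11\ge400\zeta$. So (6) holds up to time $T$, and (7) and (9) hold for all $\tau<T$. For $t_0\le t<T$ we have $\|\mathbf r_t\|\le R_t\le m/2$. Hence $|w_{t,i}|\ge m/2$ and $\lambda_{t,i}\ge\gamma m/2$ for $i\in S$.

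For $i\in S$ put

$$
B=2(\|\mathbf z_S\|+\varepsilon),\qquad \beta_i=|z_i|+\varepsilon+\rho B\le B,\qquad x_t=m\,(1-\gamma m/4)^{t-t_0}.
$$

We claim that $|r_{t,i}|\le\beta_i+x_t$ for all $i\in S$ and $t_0\le t\le T$. This holds at $t_0$. If it holds at $t<T$, then (2), (5) and (7) give

$$
|p_{t,i}|\le\rho(B+x_t)+|z_i|+\varepsilon=\beta_i+\rho x_t .
$$

By (9),

$$
|r_{t+1,i}|\le\beta_i+\big(1-(1-\rho)\lambda_{t,i}\big)x_t\le\beta_i+x_{t+1},
$$

which proves the claim. Since $T-t_0\ge8L/(\gamma m)$, we have $x_T\le me^{-2L}=m\alpha^2\le\alpha\le\varepsilon$. Therefore

$$
|r_{T,i}|\le|z_i|+2\rho\|\mathbf z_S\|+3\varepsilon\le800\zeta .
$$

The bound off the support is (6). ∎

### 4.3 Proofs of the Corollaries

Each $z_i$ is sub-Gaussian with variance proxy $\sigma^2A_{ii}/n\le2\sigma^2/n$. Let $J$ be a fixed set of $N$ coordinates and let $\varepsilon=4\sigma\sqrt{\log(2N)/n}$. The sub-Gaussian tail bound and a union bound give

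$$
\mathbb P(\|\mathbf z_J\|>\varepsilon)\le2N\exp\Big(-\frac{n\varepsilon^2}{4\sigma^2}\Big)=\frac1{8N^3}.
$$

For Corollary 1, take $J=\{1,\dots,d\}$. Let $T=0$ if $W<400\varepsilon$, and otherwise let $T$ be given by (12) with $\varepsilon$ in place of $\zeta$. On the event $\|\mathbf z\|\le\varepsilon$ we have $\zeta=\varepsilon$. The argument for general signals, or the trivial case $T=0$, then gives $\|\mathbf r_T\|\le800\varepsilon$.

For Corollary 2, take $J=S$ and work on the event $\|\mathbf z_S\|\le\varepsilon$. If $\|\mathbf z\|\le\varepsilon$, the first bound of Theorem 1 gives $\|\mathbf r_T\|\le800\varepsilon$. Otherwise $m\ge1000\|\mathbf z\|=1000\zeta$, and the second bound gives $\|\mathbf r_T\|\le5\varepsilon$.

In both corollaries $T\lesssim L/(\eta\varepsilon)$ and $\|\mathbf e_T\|\le\alpha$. Hence

$$
\|\mathbf w_T-\mathbf w^\star\|_2^2\le k(800\varepsilon)^2+d\alpha^2\lesssim k\varepsilon^2 .\qquad ∎
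$$

## 5 Further Improvements

The design enters the proof only through (2) with $\rho\le1/100$. The results therefore also hold when $\mathbf X/\sqrt n$ has unit columns and mutual coherence $\mu\le1/(100k)$, with $k\mu$ in place of $\delta\sqrt k$. We have not optimized the constants.

As in [1], the condition $\delta\lesssim1/\sqrt k$ requires a sample size quadratic in $k$ for the usual random designs, and our argument does not remove this cost. We have also not treated the second algorithm of [1], which uses increasing coordinate-wise step sizes and is the subject of a separate theorem there.
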